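# Tight Path-length Regret Bounds for Linear Bandits on the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of linear bandit on the $d$-dimensional Euclidean ball as a function of the horizon $T$ and the path-length $V$ of the losses. It is $\min\{\sqrt{dT},\,dV^{1/4}+d^{3/4}\sqrt V\}$ for an oblivious adversary and $\min\{\sqrt{dT},\,dV^{1/3}+d^{3/4}\sqrt V\}$ for an adaptive one. The best previous upper bound was $d\sqrt V$. In particular, and unlike in multi-armed bandit, the path-length cannot simply replace the horizon in the worst-case rate.

Our algorithm is efficient. Its main ingredient is a nonlinear loss estimator that explores at a random scale and saturates on large prediction errors, yet has negligible bias. We also extend the $d^{3/4}\sqrt V$ rate to all strongly convex norm balls.

## 1 Introduction

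In linear bandit, a learner repeatedly picks a point of a convex set in $\mathbb R^d$ and sees only the value of an adversarial linear loss at that point. Over $T$ rounds, the optimal regret is $\widetilde\Theta(d\sqrt T)$ for the hardest decision sets (Dani et al., 2008; Bubeck et al., 2012). It drops to $\widetilde\Theta(\sqrt{dT})$ for two basic sets: the simplex, which corresponds to multi-armed bandit (MAB), and the Euclidean ball.

Path-length bounds ask for less regret when the losses move slowly. For MAB, Bubeck, Li, Luo and Wei (2019) showed that $T$ can be replaced by the max-norm path-length at no cost in the number of arms. For the ball, their reduction to convex body chasing gives $\widetilde O(d\sqrt V)$, where $V$ is the Euclidean path-length. Replacing $T$ by $V$ in the worst-case rate would give $\sqrt{dV}$ instead.

We show that neither rate is correct. Let $\mathfrak R_{\rm obl}$ and $\mathfrak R_{\rm ada}$ be the minimax regrets against oblivious and adaptive adversaries with path-length at most $V$.

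**Theorem 1.** *On the Euclidean ball, for all $2\le d\le T$ and $V\ge1$,*
$$
\mathfrak R_{\rm obl}=\widetilde\Theta\Big(\min\big\{\sqrt{dT},\ dV^{1/4}+d^{3/4}\sqrt V\big\}\Big),\qquad
\mathfrak R_{\rm ada}=\widetilde\Theta\Big(\min\big\{\sqrt{dT},\ dV^{1/3}+d^{3/4}\sqrt V\big\}\Big).
$$

Three consequences are worth noting.

- Losses that move by only $O(1/\sqrt d)$ per round on average are already as hard as arbitrary losses, even when fixed in advance. Hence no general reduction can turn a worst-case bound $C\sqrt T$ into $\widetilde O(C\sqrt V+\mathrm{poly}(d))$.
- The linear dependence on $d$ in the leading term of earlier bounds is unnecessary, even against an adaptive adversary.
- Adaptivity helps the adversary only in the range $1\ll V\ll d^{3/2}$. For example, at $V=d$ and $T\ge d^2$ the two rates are $d^{5/4}$ and $d^{4/3}$.

**Table 1:** Summary of results, omitting logarithmic factors and the cap $\sqrt{dT}$.

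| Decision set | Adversary | Bubeck et al. (2019) | This work |
|---|---|---|---|
| Euclidean ball | oblivious | $d\sqrt V$ | $dV^{1/4}+d^{3/4}\sqrt V$ (tight) |
| Euclidean ball | adaptive | $d\sqrt V$ | $dV^{1/3}+d^{3/4}\sqrt V$ (tight) |
| Strongly convex norm ball | adaptive | $d^2\sqrt{V_*}$ | $d^{3/2}+d^{3/4}\sqrt{V_*}$ |

The $d^{3/4}\sqrt V$ lower bound uses curvature. A constant drift holds the learner near one point of the sphere. Slowly changing noise in the tangent directions then costs more to learn than it is worth, but it still hides the best action.

The upper bound uses the fact that a loss vector has a component of only about $1/\sqrt d$ in a random direction. A much larger surprise in the feedback must therefore come from a prediction error. Discarding such rounds would bias the estimator. We instead saturate the observation and restore the lost part through rare exploration steps at larger scales.

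### 1.1 Related work

Path-length bounds originate in full-information learning (Chiang et al., 2012; Rakhlin and Sridharan, 2013) and were brought to MAB by Wei and Luo (2018). The closest work is Bubeck et al. (2019). They obtain $\widetilde O(d\sqrt{\nu V})$ from a $\nu$-self-concordant barrier, and the ball has $\nu=O(1)$. The later path-length bounds of Ito (2021) and Ito and Takemura (2023) for linear bandit also grow at least linearly in $d$. Zhang (2026) proves a squared path-length bound for MAB, and Yu et al. (2026) study the dimension dependence of gradient-variation bounds with two-point feedback.

The worst-case rate $\widetilde O(\sqrt{dT})$ on the ball is due to Bubeck et al. (2012), whose potential function we use. It was extended to other curved sets by Bubeck et al. (2018) and Kerdreux et al. (2021), and to high probability by Mayo (2026).

We borrow three ideas from Bubeck et al. (2019): subtracting a recently observed loss, biasing play toward recently successful actions to cancel variance, and letting an adaptive adversary resample only what was observed. Curvature appears in the lower bounds of Rusmevichientong and Tsitsiklis (2010), and a noisy coordinate in those of Shamir (2015). Our estimator builds on randomized telescoping (Rhee and Glynn, 2015) and high-order finite differences (Fabian, 1967).

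### 1.2 Problem setup and notation

Write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for its unit ball. In round $t$ the learner picks $w_t\in\mathcal B$ while the adversary picks $\ell_t\in\mathcal B$, and the learner observes $c_t=\langle w_t,\ell_t\rangle$. An adaptive adversary may use $w_1,\dots,w_{t-1}$, and an oblivious one may not. With $\ell_0=0$, the regret and the path-length are
$$
\mathrm{Reg}=\max_{w^\star\in\mathcal B}\mathbb E\sum_{t=1}^T\langle w_t-w^\star,\ell_t\rangle
\qquad\text{and}\qquad
\mathbb E\sum_{t=1}^T|\ell_t-\ell_{t-1}|.
$$
As in Bubeck et al. (2019), the learner knows an upper bound $V$ on the path-length. We assume $V\ge1$ and $2\le d\le T$.

The notation $O(\cdot)$ hides universal constants. A tilde also hides powers of $\ln T$, which we do not optimize.

## 2 Path-length Bounds for the Euclidean Ball

We begin with the lower bounds and then give one algorithm that matches all of them.

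### 2.1 Lower bounds

The following theorem shows how little movement is needed to force the worst-case regret of an $n$-round game.

**Theorem 2.** *Let $d\le n\le T$. Against any algorithm, regret $\Omega(\sqrt{dn}/\ln n)$ can be forced by each of the following:*

1. *an oblivious adversary with path-length $O(n/\sqrt d)$;*
2. *an oblivious adversary with path-length $O((n/d)^2)$;*
3. *an adaptive adversary with path-length $O((n/d)^{3/2})$.*

To obtain the lower bounds of Theorem 1, take $n$ to be the minimum of $T$ and, respectively, $\lfloor\sqrt d\,V\rfloor$, $\lfloor d\sqrt V\rfloor$ or $\lfloor dV^{2/3}\rfloor$. Then scale the losses down by a constant. The first choice is needed only for $V\ge\sqrt d$, since otherwise $d^{3/4}\sqrt V\le d$.

The proof uses a bound on what can be learned from Gaussian measurements, proved in Appendix C.

**Lemma 3.** *Split the rounds into consecutive blocks. Let $\mu\sim N(0,\epsilon^2I)$, $Z_k\sim N(0,I)$ and $\zeta_t\sim N(0,1)$ be independent. In round $t$ of block $k$, a deterministic learner picks a scalar $a_t$ and a vector $\tilde w_t$, and observes $a_t\zeta_t+\langle\tilde w_t,\mu+Z_k\rangle$. Let $\mathcal F_t$ be generated by the first $t$ observations. Put $\rho_t=4|\tilde w_t|^2$ if $a_t\ge1/2$, and $\rho_t=1$ otherwise. Then, for $t$ in block $k$,*
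$$
\mathbb E\big|\mathbb E[\mu\mid\mathcal F_{t-1}]\big|^2\le\epsilon^4\,\mathbb E\sum_{r<t}\rho_r,
\qquad
\mathbb E\big|\mathbb E[Z_k\mid\mathcal F_{t-1}]\big|^2\le\mathbb E\sum_{r<t,\ r\text{ in block }k}\rho_r .
$$

**Proof of Theorem 2.** Condition on the learner's random seed. Let $\tau=1/(C\sqrt{d\ln n})$ for a large constant $C$, and set all losses after round $n$ to zero. We first ignore the constraint $|\ell_t|\le1$, as well as the first and last jumps of the sequence. We use the bound $\mathbb E|g|\ge\frac34\sqrt p$ for a standard Gaussian $g\in\mathbb R^p$.

*Construction 1.* Use blocks of length $d$, vectors $\mu,Z_k\in\mathbb R^{d-1}$, and $\epsilon^2=\sqrt{d/n}$. Set
$$
\ell_t=\big(-\tfrac12+\tau\zeta_t,\ \tau(\mu+Z_k)\big).
$$
For every $\mu$, the path-length is at most $\sqrt2\tau n+(n/d)\tau\sqrt{2d}=O(n/\sqrt d)$.

Write $w_t=(a_t,\tilde w_t)$ and $N=\mathbb E\sum_{t\le n}(1-a_t)$. We have $|\tilde w_t|^2\le2(1-a_t)$, and hence $\rho_t\le8(1-a_t)$. By Cauchy–Schwarz and Lemma 3,
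$$
\begin{aligned}
\mathbb E\sum_t c_t
&=-\frac n2+\frac N2+\tau\,\mathbb E\sum_t\big\langle\tilde w_t,\mathbb E[\mu+Z_k\mid\mathcal F_{t-1}]\big\rangle\\
&\ge-\frac n2+\frac N2-\tau\sqrt{2N}\Big(\sqrt{8n\epsilon^4N}+\sqrt{8dN}\Big)\\
&=-\frac n2+N\Big(\frac12-8\tau\sqrt d\Big)\ \ge\ -\frac n2 .
\end{aligned}
$$
Let $r=\tau\mathbb E|\mu|\le1$. The comparator $(\sqrt{1-r^2},-r\mu/|\mu|)$ has expected loss at most $-\frac12-\frac{r^2}2$ per round. The regret averaged over $\mu$ is therefore at least $nr^2/2\ge\sqrt{dn}/(8C^2\ln n)$.

*Construction 2.* Use blocks of length $P=\lceil d^2/(256n)\rceil$, vectors $\mu,Z_k\in\mathbb R^d$, and $\epsilon=\frac14\sqrt{d/n}$. Set $\ell_t=\tau(\mu+Z_k)$. For every $\mu$, the path-length is at most $(n/P)\tau\sqrt{2d}=O(n^2/d^2)$.

By Lemma 3 with $a_t=0$, the learner's expected loss per round is at least $-\tau(\epsilon^2\sqrt n+\sqrt{P-1})$. Its average regret against $-\mu/|\mu|$ is thus at least
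$$
\tau n\Big(\tfrac34\epsilon\sqrt d-\epsilon^2\sqrt n-\sqrt{P-1}\Big)\ge\frac{\tau d\sqrt n}{16}.
$$

*Construction 3.* Modify Construction 2 as follows. Let $\Pi_k$ be the projection onto the span of the actions in block $k$, and set
$$
Z_{k+1}=(I-\Pi_k)Z_k+\Pi_kZ_k'
$$
with a fresh $Z_k'\sim N(0,I)$. Given $\mu$ and the observations through block $k$, the vector $(I-\Pi_k)Z_k$ has law $N(0,I-\Pi_k)$. By induction, $Z_{k+1}$ is standard Gaussian and independent of $\mu$ and of those observations. The regret is therefore the same as in Construction 2.

For every $\mu$ we have $\mathbb E|Z_{k+1}-Z_k|^2=2\,\mathbb E\operatorname{tr}\Pi_k\le2P$. So the path-length is at most $(n/P)\tau\sqrt{2P}=O((n/d)^{3/2})$.

*Boundedness.* Let the adversary play zero from the first round in which $|\ell_t|>1$. In each construction, $\ell_t$ is a fixed vector of norm at most $1/2$ plus a centered Gaussian vector whose coordinates have variance at most $2\tau^2$. By a union bound over rounds and coordinates, the adversary stops early with probability at most $2n^{2-C^2/16}$.

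By Cauchy–Schwarz, stopping changes the average regret by $O(n^{2-C^2/32})$. For large $C$ this is less than half of each bound above. The first and last jumps add at most $2$ to the path-length. Finally, fix a value of $\mu$ whose regret is at least the average. ∎

Construction 1 also satisfies $\mathbb E\sum_t|\ell_t-\ell_{t-1}|^2=O(n/d)$. A squared path-length budget $1\le Q\le T/d$ therefore forces regret $\widetilde\Omega(d\sqrt Q)$. Thus the MAB bound of Zhang (2026) has no $\sqrt{dQ}$ analogue on the ball.

### 2.2 Matching upper bounds

Algorithm 1 works in epochs $I_k=\{(k-1)P+1,\dots,kP\}$. It runs mirror descent with the potential
$$
\Psi(\theta)=|\theta|-\ln(1+|\theta|).
$$
The distance $\gamma_k$ from the iterate $x_k$ to the sphere is the room available for exploration in epoch $k$. Throughout,
$$
m=\lceil60\ln T\rceil,\qquad\sigma=\sqrt{m/d},\qquad\Lambda=C_0m^5,
$$
where $C_0$ is a sufficiently large universal constant.

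**Baseline and probes.** In most rounds the algorithm plays a multiple of a center $\bar w_k$ and records the center's loss as a baseline $\beta_t$. In the other rounds it probes a random unit direction $v_t$ at a random scale $b$. A probe reveals
$$
\xi_t+b\,s_t,\qquad\text{where}\quad \xi_t=\langle\bar w_k,\ell_t\rangle-\beta_t,\quad s_t=\langle v_t,\ell_t\rangle .
$$
The goal is to estimate $s_t$, and $|s_t|\le\sigma$ with high probability.

**Saturating estimator.** Let $S$ be a sum of $2m+1$ independent uniform variables on $[-2,2]$, and let $\operatorname{clip}$ be the projection onto $[-10m,10m]$. Define
$$
h(y)=\mathbb E\operatorname{clip}(y+S),\qquad g_0=h,\qquad g_i(y)=h(y)-\tfrac12h(2y)\quad(i\ge1).
$$
The function $h$ is the identity near zero and saturates far from it. The corrections $g_i$ vanish near zero, so a rare large probe contributes nothing unless the baseline error is comparably large. The contributions of the different scales telescope once they are combined with the central difference weights
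$$
\lambda_j=\frac{(-1)^{j+1}(m!)^2}{j\,(m-j)!\,(m+j)!},\qquad 1\le|j|\le m .
$$

**Bias toward the previous epoch.** The center is shifted in the direction that did well in the previous epoch. This earns negative regret, which cancels the part of the variance that remains even when the losses are constant. Longer epochs give a larger gain but react more slowly. This trade-off produces the terms $dV^{1/3}$ and $dV^{1/4}$.

---

**Algorithm 1**

**Define:** epoch length $P$, learning rate $\eta$, and $\alpha=\Lambda^2\eta d^2/P$.

**Initialize:** $\theta_1=\tilde u_1=0$ and $\beta_1=0$.

**For** $k=1,2,\dots$:

1. Set $x_k=(1-1/T)\nabla\Psi(\theta_k)$ and $\gamma_k=1-|x_k|$. Let $u_k$ be the projection of $\tilde u_k$ onto the Euclidean ball of radius $\gamma_k/2$, and set $\bar w_k=x_k-u_k$.

2. For $0\le i<m$ and $1\le|j|\le m$, set
$$
p_{ij}=\frac{\max\{2^{-i},\gamma_k\}}{16m^2},\qquad b_{ij}=\frac{2^ij\gamma_k}m .
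$$
Let $p_\circ=1-\sum p_{ij}$ and $\nu=p_\circ^{-1}\sum p_{ij}|b_{ij}|/(1+|b_{ij}|)$.

3. For each $t\in I_k$, draw $v_t$ uniformly from the unit sphere, and independently do one of the following.
   - With probability $p_\circ$, play $(1+\nu)\bar w_k$. Set $\beta_{t+1}=c_t/(1+\nu)$ and $\hat s_t=q_t=0$.
   - With probability $p_{ij}$, play $(\bar w_k+b_{ij}v_t)/(1+|b_{ij}|)$. Set $\beta_{t+1}=\beta_t$ and
$$
y_t=\frac{m\big((1+|b_{ij}|)c_t-\beta_t\big)}{2^i\gamma_k\sigma},\qquad
\hat s_t=\frac{\sigma\lambda_jg_i(y_t)}{p_{ij}},\qquad
q_t=8m^2\sigma j\,h(y_t)\,\mathbf 1\{i=0,\ |j|=1\}.
$$

4. Let $\hat L_k=d\sum_{t\in I_k}\hat s_tv_t$ and $U_k=\sum_{t\in I_k}q_tv_t$. Update $\theta_{k+1}=\theta_k-\eta\hat L_k$ and $\tilde u_{k+1}=\alpha\gamma_kU_k$.

---

Since $h$ is an explicit spline, a round takes $O(d)+\mathrm{polylog}(T)$ arithmetic operations. Appendix B proves the following guarantee.

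**Theorem 4.** *Let $1\le P\le d$ and $\eta\le\Lambda^{-5}\sqrt{P/d^3}$. Algorithm 1 ensures*
$$
\mathrm{Reg}=\widetilde O\Big(\frac1\eta+\eta DV\Big),\qquad
D=\begin{cases}d^{3/2}\sqrt P&\text{for an adaptive adversary,}\\ d^{3/2}+dP&\text{for an oblivious adversary.}\end{cases}
$$

The best admissible $\eta$ gives $\widetilde O(d^{3/2}/\sqrt P+\sqrt{DV})$. Taking $P=\lceil dV^{-2/3}\rceil$ in the adaptive case gives $\widetilde O(dV^{1/3}+d^{3/4}\sqrt V)$. Taking $P=\lceil dV^{-1/2}\rceil$ in the oblivious case gives $\widetilde O(dV^{1/4}+d^{3/4}\sqrt V)$.

When $\sqrt{dT}$ is smaller, we use the algorithm of Bubeck et al. (2012), whose regret is $O(\sqrt{dT\ln T})$ against either adversary. This completes the proof of Theorem 1.

## 3 Path-length Bounds for Strongly Convex Decision Sets

Now let the decision set be the unit ball of a norm $\|\cdot\|$. Assume $\|\ell_t\|_*\le1$, and let $V_*\ge1$ bound the path-length in the dual norm. We say that the dual norm is *$\kappa$-smooth* if $J=\nabla\frac12\|\cdot\|_*^2$ satisfies
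$$
\|J(\theta)-J(\theta')\|\le\kappa\|\theta-\theta'\|_* .
$$
This is equivalent to $1/\kappa$-strong convexity of $\frac12\|\cdot\|^2$, and it forces $\kappa\ge1$. For example, the $\ell_p$ and Schatten-$p$ balls with $1<p\le2$ have $\kappa=1/(p-1)$.

**Theorem 5.** *If the dual norm is $\kappa$-smooth, a version of Algorithm 1 ensures*
$$
\mathrm{Reg}\le\mathrm{poly}(\kappa)\cdot\widetilde O\big(d^{3/4}\sqrt{V_*}+d^{3/2}\big)
$$
*against an adaptive adversary.*

The algorithm uses the potential associated with $\|\cdot\|_*$ and probes along John's ellipsoid. The proof is in Appendix D. By Theorem 2, the exponent $3/4$ cannot be improved over this class of sets.

## Appendix A. Open Problems

Our lower bounds are specific to the Euclidean ball, and we do not know the optimal exponent of $d$ for $\ell_p$ balls with $1<p<2$. We also do not know whether the rates of Theorem 1 can be attained without knowing $V$, or by a single tuning that is optimal for both types of adversary. Finally, our logarithmic factors are large, and their true order is open.

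## Appendix B. Proof of Theorem 4

The proof relies on Lemmas 6 and 7, which are proved in Section B.1. Constants hidden in $O(\cdot)$ never depend on $C_0$.

Set $\ell_t=0$ for $t>T$ and run $\lceil T/P\rceil+1$ epochs. The regret is unchanged, there are at most $3T$ rounds, and the last epoch has zero losses. The increments $\Delta_t=\ell_t-\ell_{t-1}$ satisfy $\mathbb E\sum_t|\Delta_t|\le2V$.

Let $\mathbb E_t$ denote expectation given the past and $\ell_t$. Put $\delta_t=(|\xi_t|+1/T)/\sqrt d$, and define
$$
A=\mathbb E\sum_k\gamma_k\sum_{t\in I_k}\frac{|\ell_t|^2}d,\qquad X=\mathbb E\sum_t\delta_t,\qquad Y=A+X,
$$
$$
W=\mathbb E\sum_k\gamma_k|\hat L_k|^2,\qquad G=\mathbb E\sum_k\sum_{t\in I_k}\langle u_k,\ell_t\rangle .
$$
Thus $X$ is the baseline error, $W$ is the variance, and $G$ is the gain from the bias. Note that $Y\ge1/\sqrt d$. With $\varrho=3\Lambda\sqrt{mP/d}$, the assumptions on $P$ and $\eta$ give
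$$
\eta d^{3/2}\le\Lambda^{-5}\sqrt d,\qquad\alpha\le\Lambda^{-3}\sqrt{d/P},\qquad\eta d\varrho\le\alpha\varrho\le\tfrac14 .\tag{1}
$$

**Mirror descent.** Lemma 6(c) and Lemma 7(a,b) yield
$$
\mathrm{Reg}\le\frac{\ln T}\eta+\eta W-G+O(1).\tag{2}
$$
Split $\hat L_k$ into a martingale and a sum of $P$ conditional means. Orthogonality of the martingale increments and Lemma 7(b,c) give
$$
W\le2\Lambda d^2Y+4PdA+O(1)\le\tfrac12\Lambda^2d^2Y .\tag{3}
$$
In other words, $\eta W\le\frac12\alpha PY$.

**The projection is rarely active.** Let $U_{k,<r}=\sum_{t\in I_k,\,t<r}q_tv_t$. By Lemma 7, both $q_tv_t$ and $\gamma_k\hat s_tv_t$ have norm at most $\Lambda/\sqrt d$, and their conditional means have norm $O(1/d)$.

Pinelis (1994) shows that a Euclidean martingale with $P$ increments of norm at most $c$ leaves the ball of radius $c\sqrt{mP}$ with probability at most $2e^{-m/2}$. Hence, on an event $\mathcal E$ of probability $1-O(T^{-29})$,
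$$
|U_{k,<r}|\le\varrho\quad\text{and}\quad\gamma_k|\hat L_k|\le d\varrho\qquad\text{for all }k,r .
$$
On $\mathcal E$, Lemma 6(a) and (1) give $\gamma_{k+1}\ge\gamma_k/2$ and $|\tilde u_{k+1}|\le\gamma_k/4$, so $u_{k+1}=\tilde u_{k+1}$. Since $\alpha|U_{k,<r}|\le T$ always holds, the complement of $\mathcal E$ contributes $O(1)$ to each estimate below.

**Gain from the bias.** For $kP\le t\le(k+1)P$, summation by parts gives
$$
\langle U_k,\ell_t\rangle=\sum_{r\in I_k}q_rs_r+\sum_{r\in I_k\cup I_{k+1},\ r\le t}\langle U_{k,<r},\Delta_r\rangle .\tag{4}
$$
For an adaptive adversary, each term of the last sum is at least $-\varrho|\Delta_r|$ on $\mathcal E$. For an oblivious adversary, we condition on the losses. Then $\Delta_r$ is fixed, and Lemma 7(d) gives
$$
\mathbb E\big[\gamma_k\langle U_{k,<r},\Delta_r\rangle\big]\ge-\frac Pd|\Delta_r| .
$$
Set $\omega=\varrho$ in the first case and $\omega=P/d$ in the second. This is the only step where the two adversaries differ.

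Multiply (4) by $\alpha\gamma_k$ and sum over $t\in I_{k+1}$ and over $k$. Each $\Delta_r$ appears for at most two values of $k$, and $s_r=0$ in the last epoch. Lemma 7(d) therefore gives
$$
G\ge\alpha P\,(A-\Lambda X-4\omega V)-O(1).\tag{5}
$$

**Baseline error.** Let $f_t=\langle\bar w_k,\ell_t\rangle$ for $t\in I_k$, and let $f_0=0$. Then
$$
\xi_{t+1}=f_{t+1}-f_t+\xi_t\mathbf 1\{\text{round }t\text{ is a probe}\}.
$$
A probe has conditional probability at most $1/8$, so $\mathbb E\sum_t|\xi_t|\le2\,\mathbb E\sum_t|f_t-f_{t-1}|$. The center changes only between epochs, and hence
$$
\sum_t|f_t-f_{t-1}|\le\sum_t|\Delta_t|+\sum_k|\langle x_{k+1}-x_k,\ell_{kP}\rangle|+\sum_k\sum_{t\in\{kP,\,(k+1)P\}}|\langle u_{k+1},\ell_t\rangle| .
$$
For the second sum, Lemma 6(b), Cauchy–Schwarz, (3) and (1) give
$$
\mathbb E\sum_k|\langle x_{k+1}-x_k,\ell_{kP}\rangle|\le2\eta\sqrt{W\cdot dA}\le\Lambda^{-2}\sqrt d\,Y .\tag{6}
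$$
For the third sum, Lemma 7(c) and $2|q_rs_r|\le q_r^2+s_r^2$ give $\mathbb E\sum_k\gamma_k\sum_{r\in I_k}|q_rs_r|\le\Lambda Y$. By (4) and (1), its expectation is at most
$$
2\alpha\Lambda Y+8\alpha\varrho V+O(1)\le2\Lambda^{-2}\sqrt d\,Y+O(V).
$$
Altogether $X\le O(V/\sqrt d)+6\Lambda^{-2}(A+X)$, and so
$$
X\le O(V/\sqrt d)+12\Lambda^{-2}A .\tag{7}
$$

**Conclusion.** Substituting (3) and (5) into (2) gives
$$
\mathrm{Reg}\le\frac{\ln T}\eta+\alpha P\Big(-\frac A2+2\Lambda X+4\omega V\Big)+O(1).
$$
After substituting (7), the coefficient of $A$ is $-\frac12+24/\Lambda\le0$. Therefore
$$
\mathrm{Reg}\le\frac{\ln T}\eta+O\Big(\Lambda^2\eta d^2\Big(\frac\Lambda{\sqrt d}+\omega\Big)V\Big)+O(1).
$$
The two values of $\omega$ give the two claims. ∎

### B.1 Technical lemmas

We state the first lemma for a general norm, for use in Appendix D. The Euclidean case has $\kappa=1$.

**Lemma 6.** *Suppose that $\|\cdot\|_*$ is $\kappa$-smooth, and let $\Psi(\theta)=\|\theta\|_*-\ln(1+\|\theta\|_*)$. For arbitrary vectors $\hat L_k$, define $\theta_k$ and $x_k$ as in Algorithm 1, and let $\gamma_k=1-\|x_k\|$. Then:*

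*(a) $\gamma_k\ge1/T$ and $\gamma_{k+1}\ge\gamma_k/(1+\eta\gamma_k\|\hat L_k\|_*)$.*

*(b) $\|x_{k+1}-x_k\|\le2\kappa\eta\gamma_k\|\hat L_k\|_*$.*

*(c) For every $w^\star$ with $\|w^\star\|\le1$,*
$$
\sum_k\big\langle\nabla\Psi(\theta_k)-(1-\tfrac1T)w^\star,\hat L_k\big\rangle\le\frac{\ln T}\eta+\kappa\eta\sum_k\gamma_k\|\hat L_k\|_*^2 .
$$

**Proof.** We have $\nabla\Psi(\theta)=J(\theta)/(1+\|\theta\|_*)$ and $\|J(\theta)\|=\|\theta\|_*$. Thus
$$
\gamma_k=\frac1T+\frac{1-1/T}{1+\|\theta_k\|_*}\ge\frac1{1+\|\theta_k\|_*}.
$$
It follows that $1+\|\theta_{k+1}\|_*\le(1+\|\theta_k\|_*)(1+\eta\gamma_k\|\hat L_k\|_*)$, which proves (a).

Next,
$$
\nabla\Psi(\theta')-\nabla\Psi(\theta)=\frac{J(\theta')-J(\theta)+(\|\theta\|_*-\|\theta'\|_*)\nabla\Psi(\theta')}{1+\|\theta\|_*}.
$$
This vector has norm at most $2\kappa\|\theta'-\theta\|_*/(1+\|\theta\|_*)$, which proves (b). Integrating the same bound along a segment gives
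$$
\Psi(\theta_{k+1})\le\Psi(\theta_k)-\eta\langle\nabla\Psi(\theta_k),\hat L_k\rangle+\kappa\eta^2\gamma_k\|\hat L_k\|_*^2 .
$$
Summing over $k$ and using $\Psi(\theta)\ge(1-1/T)\langle w^\star,\theta\rangle-\ln T$ proves (c). ∎

**Lemma 7.** *In every round $t\in I_k$ of Algorithm 1:*

*(a) The action is feasible, $\mathbb E_tw_t=\bar w_k$, and $p_\circ\ge7/8$.*

*(b) $|\mathbb E_t[d\,\hat s_tv_t]-\ell_t|=O(T^{-20})$.*

*(c) Both $\gamma_k|\hat s_t|$ and $|q_t|$ are at most $160m^3\sigma\le\Lambda/\sqrt d$, and*
$$
\mathbb E_t[\hat s_t^2+q_t^2]\le\Lambda\Big(\frac{|\ell_t|^2}d+\frac{\delta_t}{\gamma_k}\Big).
$$

*(d) $|\mathbb E_t[q_tv_t]|\le1/d$ and $\mathbb E_t[q_ts_t]\ge|\ell_t|^2/d-\Lambda\delta_t/\gamma_k$.*

**Proof.** We drop the indices $t$ and $k$, and all expectations are conditional on the past and on $\ell$.

(a) There are $2m^2$ pairs $(i,j)$, so $p_\circ\ge7/8$. Since $\max\{2^{-i},\gamma\}\min\{1,2^i\gamma\}=\gamma$, we have $\nu\le\gamma/7$. Together with $|\bar w|\le1-\gamma/2$, this gives feasibility. The definition of $\nu$ and $\mathbb Ev=0$ give $\mathbb Ew=\bar w$.

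For the remaining parts, we collect three facts.

*The functions $h$ and $g_i$.* The function $h$ is odd, nondecreasing, $1$-Lipschitz and bounded by $10m$. Since $|S|\le6m$, it equals the identity on $[-4m,4m]$. Hence $|g_i|\le10m$, and $g_i=0$ on $[-2m,2m]$ for $i\ge1$.

If $\phi$ is the uniform density on $[-2,2]$, then $\|(f*\phi)'\|_\infty\le\frac12\|f\|_\infty$. Applying this $2m$ times to $h'=\mathbf 1_{[-10m,10m]}*\phi^{*(2m+1)}$ gives $|h^{(2m+1)}|\le4^{-m}$. Hence $|g_i^{(2m+1)}|\le2$ for all $i$.

*The weights $\lambda_j$.* They satisfy $|\lambda_j|\le1/|j|$. They give the derivative at $0$ of the Lagrange interpolant on the nodes $-m,\dots,m$. By the standard remainder formula, for $f\in C^{2m+1}$,
$$
\Big|\sum_j\lambda_jf(j)-f'(0)\Big|\le\frac{(m!)^2}{(2m+1)!}\|f^{(2m+1)}\|_\infty\le4^{-m}\|f^{(2m+1)}\|_\infty .\tag{8}
$$

*The observation.* Put $z=m\xi/(\gamma\sigma)$ and $\bar s=s/\sigma$. Probe $(i,j)$ produces $y=2^{-i}z+j\bar s$. Since $|\xi|\le2$, we have $|z|\le2mT^{3/2}$. We also have $\mathbb Evv^\top=I/d$. By the spherical cap bound (Ball, 1997), $\Pr(|\bar s|>1)\le2e^{-m/2}\le2T^{-30}$.

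(b) Suppose that $|\bar s|\le1$. Applying (8) to $f(r)=g_i(2^{-i}z+r\bar s)$ for each $i$ gives
$$
\mathbb E[\hat s\mid v]=s\sum_{i=0}^{m-1}g_i'(2^{-i}z)+O(\sigma m4^{-m}).
$$
For $i\ge1$ we have $g_i'(y)=h'(y)-h'(2y)$. The sum therefore telescopes to $h'(2^{1-m}z)=1$.

If $|\bar s|>1$, then $|\mathbb E[\hat s\mid v]-s|\le1+20m^3\sigma$. Since $\mathbb E[d\,sv]=\ell$, the total bias is $O(dm^4T^{-30})=O(T^{-20})$.

(c) The pointwise bounds follow from $p_{ij}\ge\gamma/(16m^2)$ and $|g_i|\le10m$.

Suppose that $|\bar s|\le1$. For $i=0$, we use
$$
h(z+j\bar s)^2\le2h(z)^2+2j^2\bar s^2\le20m|z|+2j^2\bar s^2 .
$$
These probes contribute $O(m^3(\sigma^2|z|+s^2))$ to $\mathbb E[\hat s^2+q^2\mid v]$.

For $i\ge1$, the estimate vanishes unless $2^i<|z|/m$. Since $1/p_{ij}\le16m^22^i$, these probes contribute at most
$$
16m^2\sigma^2(10m)^2\sum_j\frac1{j^2}\sum_{i:\,2^i<|z|/m}2^i=O(m^3\sigma^2|z|).
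$$
Now $\sigma^2|z|\le m^{3/2}\delta/\gamma$ and $\mathbb Es^2=|\ell|^2/d$. The event $|\bar s|>1$ contributes $O(T^{-20})$, which is absorbed because $\delta\ge T^{-3/2}$.

(d) We have
$$
\mathbb E[q\mid v]=\frac\sigma2\big(h(z+\bar s)-h(z-\bar s)\big).
$$
This number lies between $0$ and $s$, and it equals $s$ when $|z|\le m$ and $|\bar s|\le1$. For every unit vector $e$, it follows that $|\mathbb E[q\langle v,e\rangle]|\le\mathbb E|s\langle v,e\rangle|\le1/d$. Moreover,
$$
\mathbb E[qs]\ge\mathbb Es^2-\sigma^2\mathbf 1\{|z|>m\}-2T^{-30}\ge\frac{|\ell|^2}d-\frac{\Lambda\delta}\gamma .\qquad∎
$$

## Appendix C. Proof of Lemma 3

Each measurement is determined by the earlier observations. The posterior is therefore the Gaussian law obtained by treating the realized measurements as fixed.

For block $k$, let $M_k$ have rows $\tilde w_r^\top$ and let $D_k=\operatorname{diag}(a_r)$, where $r$ ranges over the rounds of the block before $t$. Put
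$$
H_k=M_k^\top\big(M_kM_k^\top+D_k^2\big)^{+}M_k,
$$
where $+$ denotes the pseudoinverse.

The posterior covariance of $\mu$ is
$$
\Big(\epsilon^{-2}I+\sum_kH_k\Big)^{-1}\succeq\epsilon^2I-\epsilon^4\sum_kH_k .
$$
If $\mu$ is also revealed, the posterior covariance of $Z_k$ is $I-H_k$. The law of total variance and Jensen's inequality give
$$
\mathbb E\big|\mathbb E[\mu\mid\mathcal F_{t-1}]\big|^2\le\epsilon^4\,\mathbb E\sum_k\operatorname{tr}H_k,\qquad
\mathbb E\big|\mathbb E[Z_k\mid\mathcal F_{t-1}]\big|^2\le\mathbb E\operatorname{tr}H_k .
$$

It remains to show that $\operatorname{tr}H_k\le\sum_r\rho_r$. The matrix $H_k$ is the upper-left block of the orthogonal projection onto the row space of $[M_k\ \ D_k]$. If we keep only the rows with $a_r\ge1/2$, then $H_k\preceq4M_k^\top M_k$, so its trace is at most $4\sum_r|\tilde w_r|^2$ over those rows. Each remaining row increases the projection by a projection of rank at most one, and so increases $\operatorname{tr}H_k$ by at most one. ∎

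## Appendix D. Proof of Theorem 5

Change coordinates so that the Euclidean unit ball is the ellipsoid of largest volume inside the decision set. By John's theorem (see Ball, 1997),
$$
\|x\|\le|x|\qquad\text{and}\qquad|\ell|\le\|\ell\|_*\le\sqrt d\,|\ell| .
$$
Moreover, there are vectors $e_i$ with $|e_i|=\|e_i\|_*=1$ and weights $\pi_i>0$ such that $\sum_i\pi_ie_ie_i^\top=I$. In particular $\sum_i\pi_i=d$.

For independent standard normals $\zeta_i$, the vector $\sum_i\sqrt{\pi_i}\zeta_ie_i$ is standard Gaussian. Applying smoothness one term at a time bounds its expected squared dual norm by $\kappa d$. Hence $\mathbb E\|v_t\|_*^2\le\kappa$. The dual norm is $\sqrt d$-Lipschitz, so concentration on the sphere gives
$$
\|v_t\|_*^2=O(\kappa+m)\quad\text{with probability at least }1-T^{-30}.\tag{9}
$$

Run Algorithm 1 with $P=1$, $\Lambda=C_0\kappa^2m^5$ and $\eta\le\Lambda^{-5}d^{-3/2}$, taking $\Psi$ and $\gamma_k$ from Lemma 6. Lemma 7 still holds, because $|\ell_t|\le1$, $\|v_t\|\le1$ and $\|u_k\|\le\gamma_k/2$.

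We follow Appendix B with $W=\kappa\,\mathbb E\sum_k\gamma_k\|\hat L_k\|_*^2$. The bias of the estimator remains negligible in the dual norm, so (2) holds. Both $|\Delta_t|$ and $|\langle\bar w_k,\Delta_t\rangle|$ are at most $\|\Delta_t\|_*$. Only three other estimates need to be checked.

- **Inequality (3).** By (9) and Lemma 7(c),
$$
W=O\big(\kappa(\kappa+m)\Lambda d^2Y\big)\le\tfrac12\Lambda^2d^2Y .
$$
- **The bound $\gamma_{k+1}\ge\gamma_k/2$.** It follows from Lemma 6(a), since $\eta\gamma_k\|\hat L_k\|_*\le\eta\Lambda d\le1$.
- **Inequality (6).** By Lemma 6(b) and $\|\ell\|_*^2\le d|\ell|^2$, its left side is at most
$$
2\eta\sqrt{\kappa W\cdot d^2A}\le2\sqrt\kappa\,\Lambda\eta d^2Y\le\Lambda^{-2}\sqrt d\,Y .
$$

The rest of Appendix B applies without change and gives
$$
\mathrm{Reg}\le\frac{\ln T}\eta+O\big(\Lambda^4\eta d^{3/2}V_*\big)+O(1).
$$
Choosing the best admissible $\eta$ proves the theorem. ∎
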